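# Three steerable layers represent every equivariant operator on a connected homogeneous space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyholm, Carlsson, Weiler and Persson proved that every equivariant operator between feature maps on a homogeneous space is the integral of a steerable integrand. Their integrand is a distribution and takes the entire feature map as an argument. This leaves open whether layers whose messages see only two feature vectors are universal. We prove that they are, exactly and at depth three, on every connected homogeneous space of a unimodular Lie group with compact stabiliser. The first two layers are smooth, have finite-dimensional feature types, and do not depend on the operator. The third message is an ordinary function. It can be chosen continuous when the operator is continuous and the inputs range over a compact set. With only two layers this statement fails on every such space of positive dimension.

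## 1 Introduction

Equivariant neural networks build a symmetry group into each of their layers. A basic question is whether the layers in use can produce all maps with that symmetry. For linear maps on homogeneous spaces, Cohen et al. (2019) gave the answer: intertwiners are convolutions with steerable kernels.

Nyholm et al. (2025) extended this description to non-linear maps. Their universality theorem writes any equivariant operator $\lambda$ as

$$\lambda[f](g)=\int_G\hat\omega(g^{-1}f,y)\,dy,\qquad \hat\omega(f,y)=\delta(y)\,\lambda[f](e).\tag{1}$$

The integrand contains a Dirac distribution and depends on the infinite-dimensional variable $f$. We remove both features and keep the exact equality.

Other universality theorems mostly concern approximation. Yarotsky (2018) treats signals under translations and $SE(2)$. Kumagai and Sannai (2020) treat group CNNs between function spaces, with networks that depend on the accuracy. For finite-dimensional inputs, see Pacini et al. (2025) and the fixed-depth point cloud networks of Dym et al. (2026). Alesiani et al. (2025) give exact superposition formulas for invariant and equivariant functions of finitely many vectors. Our result is exact, concerns infinite-dimensional inputs, and uses one fixed list of finite-dimensional feature types.

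### 1.1 Motivation from machine learning

In steerable convolutions, and in the implicit kernels of Zhdanov et al. (2023), a message depends on a relative position and on the features at its two endpoints:

$$[\Phi_\omega f](g)=\int_G\omega\big(y,f(g),f(gy)\big)\,dy.\tag{2}$$

This is the case $\hat\omega(f,y)=\omega(y,f(e),f(y))$ of the integral in (1). One might expect the number of channels, or the order of the hidden tensors, to grow with the complexity of the target. We show that neither has to grow.

### 1.2 Motivation from mathematics

Kolmogorov (1957) represented all continuous functions on a cube using fixed inner functions and varying outer ones. His inner functions cannot be $C^1$ (Vitushkin and Henkin, 1967). Our theorem is an equivariant analogue for operators. The finite sum becomes an integral over the group, and the inner functions can then be smooth.

The proof constructs a finite-dimensional feature field whose value at a single point determines the whole input, at three quarters of the points in a weighted sense. There are two obstacles. Weight sharing forbids assigning different tasks to different points. Steerability forbids choosing a frame at a point about which the input is symmetric.

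Several ingredients are borrowed. Digit encodings are classical in superposition theory (see Schmidt-Hieber, 2021), as are coloured covers (Ostrand, 1965) and duality with measures (see Sternfeld, 1985). Random translations appear in that theory in arXiv:2612.34238. Section 3.2 adapts Cartan's equivalence method (Olver, 1995) and the stabilisation argument of Singer (1960). Our averages over frames are related to the weighted frames of Dym et al. (2024).

### 1.3 Summary of results

Let $G$ be a unimodular Lie group and $H$ a compact subgroup with $G/H$ connected. Fix an input representation of $H$.

- There are two fixed layers $\Phi_1,\Phi_2$ of the form (2), with smooth steerable messages and finite-dimensional feature types, such that **every** equivariant operator on square-integrable feature maps equals $\Phi_\omega\circ\Phi_2\circ\Phi_1$ for some steerable function $\omega$. See Theorem 4.3(i).
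- For a continuous operator on a compact set of inputs, $\omega$ can be continuous and compactly supported. See Theorem 4.3(ii).
- Depth three is optimal for that statement whenever $\dim G/H\ge1$. See Theorem 4.5.
- Implicit steerable kernel networks of depth three are exactly universal. See Corollary 5.1.

### 1.4 Outline

Section 2 fixes notation and tools. Section 3 constructs the first layer. Section 4 constructs the other two and proves the main theorem and its optimality. Section 5 applies the theorem to existing architectures, and Section 6 discusses its limits.

## 2 Mathematical preliminaries

### 2.1 Feature maps and messages

Throughout, $G$ is a unimodular Lie group of dimension $d$, the subgroups $H,H'$ are compact, and $X=G/H$ is connected. Thus every component of $G$ meets $H$. Representations of $H$ and $H'$ are real, finite-dimensional and orthogonal. Haar measures are complete, and normalised on compact groups.

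The induced representation $\operatorname{Ind}_H^G\rho$ consists of all *Mackey functions* $f:G\to V_\rho$, meaning that $f(gh)=\rho(h)^{-1}f(g)$. The group acts by $[kf](g)=f(k^{-1}g)$. We write $L^2_\rho$ for the square-integrable Mackey functions, with norm $\|\cdot\|$, and $\mathcal I_\rho$ for the smooth compactly supported ones. The latter is the feature space of Nyholm et al. It can be non-zero for a closed subgroup only if that subgroup is compact, since supports are unions of cosets.

**Definition 2.1 (Steerable message).** Let $\rho$ represent $H$ and $\sigma$ represent $H'$. A *message* is a function $\omega:G\times V_\rho\times V_\rho\to V_\sigma$, and its *layer* is (2). The middle argument may be absent, and must be absent if $H'\ne H$. The message is *steerable* if

$$\omega\big(h'yh,\rho(h')a,\rho(h)^{-1}b\big)=\sigma(h')\,\omega(y,a,b),\qquad h\in H,\ h'\in H'.$$

Every layer commutes with left translations. Steerability can be arranged afterwards.

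**Lemma 2.2.** *Let $\omega$ be continuous and put*

$$\bar\omega(y,a,b)=\int_{H'}\!\int_H\sigma(h')^{-1}\omega\big(h'yh,\rho(h')a,\rho(h)^{-1}b\big)\,dh\,dh'.$$

*Then $\bar\omega$ is steerable, and it is smooth or compactly supported if $\omega$ is. Let $f$ be a Mackey function for which $\int|\omega(y,f(g),f(gy))|\,dy$ is locally bounded in $g$. Then*

$$[\Phi_{\bar\omega}f](g)=\int_{H'}\sigma(h')^{-1}[\Phi_\omega f](gh'^{-1})\,dh'.\tag{3}$$

*In particular $\Phi_{\bar\omega}f=\Phi_\omega f$ whenever $\Phi_\omega f\in\operatorname{Ind}_{H'}^G\sigma$.*

*Proof.* The first claims follow from compactness of the subgroups and invariance of their measures. For (3), use $\rho(h')f(g)=f(gh'^{-1})$ and $\rho(h)^{-1}f(gy)=f(gyh)$, apply Fubini's theorem, and take $h'yh$ as the new variable. ∎

### 2.2 Standard results

We use the following facts.

- **(F1)** A representation $W$ of $H$ has finitely many orbit types, that is, conjugacy classes of stabilisers $H_z$. Finitely many invariant polynomials separate its orbits and embed $W/H$ in a Euclidean space (Bredon, 1972; Schwarz, 1975).
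- **(F2)** Every open cover of a separable metric space of dimension at most $n$ has an open refinement that is a union of $n+1$ families of pairwise disjoint sets (Ostrand's theorem; see Engelking, 1978).
- **(F3)** A continuous map between Polish spaces that is injective on a Borel set maps that set Borel-isomorphically onto a Borel set (Kechris, 1995, §15).
- **(F4)** A bounded operator between Banach spaces is onto if its adjoint is bounded below (Rudin, 1991, Chapter 4).

We also use that a non-zero real-analytic function on a connected manifold has a null zero set.

### 2.3 Local frames

**Lemma 2.3.** *Let $\Gamma_1,\dots,\Gamma_N$ be invariant polynomials on a representation $W$ of $H$, and let $W^\circ=\bigcup_i\{\Gamma_i>0\}$. There are countably many bounded invariant open sets $O_\alpha\subset W$, $\alpha=1,2,\dots$, each assigned a point $z_\alpha$, an index $i_\alpha$ and one of finitely many colours, such that:*

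1. *Sets of the same colour are disjoint.*
2. *On an invariant open neighbourhood of $\overline{O_\alpha}$, we have $\Gamma_{i_\alpha}>0$, and the nearest-point projection $r_\alpha$ onto $Hz_\alpha$ is well defined, analytic and equivariant.*
3. *Every $z\in W^\circ$ lies in some $O_\alpha$ with $H_z=H_{r_\alpha(z)}$.*

*Proof.* By (F1) it suffices to treat one orbit type, using separate colours for different types. Let $Y\subset W/H$ be the set of orbits of this type in $W^\circ$. It is a finite-dimensional separable metric space.

Each orbit in $Y$ is a compact analytic submanifold of $W$, so a thin metric tube around it has the properties in 2. Cover $Y$ by the tubes of half the radius and apply (F2), giving each family its own colour. Enlarge each non-empty member $B$ of the refinement to

$$\{w\in W/H:\operatorname{dist}(w,B)<\operatorname{dist}(w,Y\setminus B)\}.$$

Intersect this with a half tube containing $B$, and take the preimage in $W$. Disjoint members remain disjoint, so the family is countable. This gives 1 and 2.

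If $z\in O_\alpha$ has the type in question, equivariance gives $H_z\subset H_{r_\alpha(z)}$. These compact Lie groups are conjugate, so they are equal. ∎

Let $\alpha(z)$ be the least index satisfying 3. It is an invariant function on $W^\circ$. It is Borel, because $\{z\in O_\alpha:H_z\ne H_{r_\alpha(z)}\}$ is the projection of a $\sigma$-compact subset of $H\times W$.

**Definition 2.4 (Frames).** For $z$ near $\overline{O_\alpha}$, put $\mathcal F_\alpha(z)=\{h\in H:hz_\alpha=r_\alpha(z)\}$.

This is a coset of $H_{z_\alpha}$, which we give its invariant probability measure. It satisfies $\mathcal F_\alpha(hz)=h\mathcal F_\alpha(z)$. Since $H\to Hz_\alpha$ is an analytic principal bundle, each frame extends to a local analytic choice $z\mapsto h(z)\in\mathcal F_\alpha(z)$. In particular, averages of smooth functions over $\mathcal F_\alpha(z)$ are smooth in $z$.

### 2.4 A function far from analytic

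Smooth functions with everywhere divergent Taylor series are classical. We include a construction.

**Lemma 2.5.** *There is $\phi\in C^\infty(\mathbb R)$ that agrees with any analytic function on an open interval only on a discrete subset of that interval.*

*Proof.* Put $\phi(t)=\sum_{n\ge1}b_n^{1-3n}\cos(b_nt)$, where $b_n\ge2^n$ and

$$b_n/2\ge1+((3n+1)!)^2+\sum_{k<n}b_k^{3n}.$$

The series converges with all derivatives. Fix $t$ and $n$. For at least one $l\in\{3n,3n+1\}$, the $l$-th derivative of the $n$-th term has modulus at least $b_n/2$ at $t$. The earlier terms contribute at most $\sum_{k<n}b_k^{3n}$, and the later ones at most $1$. Hence $|\phi^{(l)}(t)|\ge(l!)^2$ for infinitely many $l$, and the Taylor series at $t$ has radius zero.

If $\phi$ agreed with an analytic function on a set accumulating at $t$, their Taylor series at $t$ would coincide. This is impossible. ∎

## 3 Jet features and the first layer

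The first layer is a linear steerable convolution together with one quadratic channel. Its purpose is to detect the symmetries of the input with finitely many numbers.

### 3.1 Smoothing and jets

Fix an $\operatorname{Ad}(H)$-invariant inner product on the Lie algebra $\mathfrak g$, with orthonormal left-invariant fields $A_1,\dots,A_d$. The resulting complete metric on $G$ has Laplacian $\Delta=\sum A_i^2$. For $f\in L^2_\rho$ put $v_f=e^\Delta f$.

The operator $e^\Delta$ is injective by the spectral theorem. It commutes with left translations and with right translations by $H$, since these are isometries. Hence $v_f$ is a Mackey function.

We have $\|\Delta^nv_f\|\le n!\,\|f\|$. Any $v$ with $\|\Delta^nv\|\le C^{n+1}(2n)!$ for all $n$ is real-analytic (Kotake and Narasimhan, 1962), so $v_f$ is analytic. By elliptic regularity $e^\Delta:L^2\to C^\infty$ is continuous. It therefore takes weakly convergent sequences to $C^\infty$-convergent ones. By left invariance, $v_f$ is Lipschitz with constant at most $C\|f\|$.

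The jet

$$J_lv=(A_{i_1}\cdots A_{i_k}v)_{k\le l}\quad\text{takes values in}\quad W_l=\bigoplus_{k\le l}(\mathfrak g^*)^{\otimes k}\otimes V_\rho .$$

For the natural action of $H$ on $W_l$, a smooth Mackey function satisfies $J_lv(gh)=h^{-1}J_lv(g)$. Also $J_l[g^{-1}v](e)=J_lv(g)$.

**Definition 3.1 (First layer).** Let $W=W_{d+2}\oplus\mathbb R$, with $H$ acting trivially on $\mathbb R$, and put

$$[\Phi_1f](g)=\big(J_{d+2}v_f(g),\ \|f\|^2\big).$$

The bounded linear map $f\mapsto J_{d+2}v_f(e)$ is integration against a square-integrable kernel $\kappa$. This kernel is smooth, because it consists of derivatives of the heat kernel. So $\Phi_1$ has the smooth message $(y,b)\mapsto(\kappa(y)b,|b|^2)$, which Lemma 2.2 makes steerable.

### 3.2 Symmetries detected by a finite jet

**Lemma 3.2.** *Let $M\subset W_{l+1}$ be an embedded submanifold on which the projection to $W_l$ is an immersion. Let $v,w$ be analytic Mackey functions whose $(l+1)$-jets agree at $e$ and take values in $M$ near $e$. Then $v=w$.*

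*Proof.* Near the common value, $M$ is a graph over a submanifold of $W_l$. Hence there is a smooth map $\gamma$ on an open subset of $W_l$ with $J_{l+1}v=\gamma(J_lv)$ and $J_{l+1}w=\gamma(J_lw)$ near $e$.

Along a curve $\exp(tA)$, the derivative of the $l$-jet is a linear function of the $(l+1)$-jet. So $J_lv$ and $J_lw$ solve the same ordinary differential equation with the same initial value, and $v=w$ near $e$. Analyticity extends this to the identity component, and the Mackey condition extends it to $G$. ∎

Call $v$ *uniform* if $J_{d+1}v(G)$ is a single $H$-orbit.

**Proposition 3.3.** *Let $v,w$ be analytic Mackey functions.*

1. *For almost every $g$, each $h\in H$ that fixes $J_{d+1}v(g)$ also fixes the function $g^{-1}v$.*
2. *If $v,w$ are uniform and $J_{d+1}v(e)=J_{d+1}w(e)$, then $v=w$.*

*Proof.* For 1, let $n_l$ be the maximal rank of $J_lv$. The rank is invariant under right translation by $H$, so the maximum is attained on every component. Hence the set $\Omega$ where $J_0v,\dots,J_{d+1}v$ all have maximal rank is open, conull and right $H$-invariant.

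Since $0\le n_0\le\dots\le n_{d+1}\le d$, some $l\le d$ has $n_l=n_{l+1}$. Write $J=J_{l+1}v$. By the rank theorem, countably many open sets $\Omega_i$ cover $\Omega$ such that $J$ is a submersion of $\Omega_i$ onto an embedded analytic submanifold $M_i$ of dimension $n_l$. The projection to $W_l$ is an immersion on $M_i$, because $J_lv$ and $J$ have the same rank.

Let $N_{ij}$ be the set of points of $M_i\cap M_j$ at which the germs of $M_i$ and $M_j$ differ. Near such a point, the analytic equations of $M_j$ do not vanish identically on $M_i$, since the dimensions are equal. Thus $N_{ij}$ is null in $M_i$, and $\Omega_i\cap J^{-1}(N_{ij})$ is null in $G$.

Take $g\in\Omega_i$ outside all these null sets, and let $h$ fix $J_{d+1}v(g)$. Then $gh\in\Omega_j$ for some $j$, and $J(gh)=J(g)$. Hence $M_i$ and $M_j$ coincide near $J(g)$. Lemma 3.2 gives $g^{-1}v=(gh)^{-1}v$.

For 2, let $z_l$ be the common $l$-jet at $e$. For $l\le d+1$, both $l$-jets take all their values in $Hz_l$. The dimensions of these orbits are non-decreasing and at most $d$, so $\dim Hz_l=\dim Hz_{l+1}$ for some $l\le d$. The equivariant projection $Hz_{l+1}\to Hz_l$ is then a local diffeomorphism. Apply Lemma 3.2 with $M=Hz_{l+1}$. ∎

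### 3.3 Regular states

To use compactness, we treat the quadratic channel as an independent variable. A *state* is an element of

$$\mathcal S=\{x=(f,s)\in L^2_\rho\times\mathbb R:\|f\|^2\le s\},$$

where $L^2_\rho$ has the weak topology. The sets $\mathcal S_R=\{s\le R\}$ are compact and metrisable, so $\mathcal S$ is locally compact and Polish. The action $g(f,s)=(gf,s)$ is continuous. Put

$$z(x)=(J_{d+2}v_f(e),s)\in W,\qquad x_f=(f,\|f\|^2).$$

The map $z$ is continuous and $H$-equivariant, $g\mapsto z(g^{-1}x)$ is analytic, and $[\Phi_1f](g)=z(g^{-1}x_f)$.

Choose invariant polynomials $\beta_1,\dots,\beta_N$ separating the orbits of $W_{d+1}$, and regard them as functions on $W$. By the chain rule there are polynomials $\Gamma_i$ on $W$ with

$$\Gamma_i\big(z(g^{-1}x)\big)=\big|\nabla_g\,\beta_i\big(z(g^{-1}x)\big)\big|^2.\tag{4}$$

The right side is right $H$-invariant in $g$, so after averaging we may take $\Gamma_i$ invariant. Fix the objects provided by Lemma 2.3 for these $\Gamma_i$, and let $m$ be the number of colours.

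**Definition 3.4 (Regular state).** A state $x=(f,s)$ is *regular* if $H_{z(x)}$ fixes $f$, and either $z(x)\in W^\circ$ or $v_f$ is uniform.

**Lemma 3.5.** *The set $\mathcal R$ of regular states is Borel and $H$-invariant. For every state $x$, we have $g^{-1}x\in\mathcal R$ for almost every $g$.*

*Proof.* Invariance is immediate. Uniformity is a closed condition. The first condition fails on the projection of the $\sigma$-compact set $\{(h,x):hz(x)=z(x),\ hx\ne x\}$. So $\mathcal R$ is Borel.

The first condition holds for almost every $g$ by Proposition 3.3 and injectivity of $e^\Delta$. If $v_f$ is not uniform, some $\beta_i(z(g^{-1}x))$ is a non-constant analytic function on the connected space $X$. Its gradient is non-zero almost everywhere, so (4) gives the second condition. ∎

## 4 Arbitrary equivariant operators from three layers

The second layer compares values of $v_f$ with thresholds and stores the outcomes as the digits of a real number. A smooth comparison is inconclusive near its threshold. We first show that this can be made rare for all inputs at once.

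### 4.1 Threshold tests

Fix a smooth, compactly supported, $H$-bi-invariant probability density $\nu$ on $G$. We also write $\nu$ for the measure it defines.

Let $(y_j,k_j,t_j)_{j\ge1}$ list all triples consisting of a point in a countable dense subset of $G$, a coordinate of $V_\rho$, and a rational number. Define

$$\ell_{\alpha j}(x;h,y)=v_f(hy)_{k_j}+\phi\big(\beta_{i_\alpha}(z(x))\big)-t_j .$$

The term containing $\phi$ keeps a test from staying at its threshold as the base point moves. For $\zeta\ge0$ put

$$\mathcal N_{\alpha j}(\zeta)=\big\{x:\ z(x)\in\overline{O_\alpha},\ \ |\ell_{\alpha j}(x;h,y_j)|\le\zeta\ \text{ for all }h\in\mathcal F_\alpha(z(x))\big\}.$$

This set is closed, because every frame extends locally and continuously.

**Lemma 4.1.** *For all $\alpha$ and $j$,*

$$\lim_{\zeta\downarrow0}\ \sup_{x\in\mathcal S}\ \nu\{g:g^{-1}x\in\mathcal N_{\alpha j}(\zeta)\}=0.$$

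*Proof.* First take $\zeta=0$ and fix $x=(f,s)$. Work near a point $g_0$ with $z(g_0^{-1}x)\in\overline{O_\alpha}$. By (4), the function $\beta(g)=\beta_{i_\alpha}(z(g^{-1}x))$ has non-zero gradient there, so it is the first coordinate of an analytic chart. Choose an analytic frame $h(g)\in\mathcal F_\alpha(z(g^{-1}x))$. If $g^{-1}x\in\mathcal N_{\alpha j}(0)$, then

$$\phi(\beta(g))=t_j-v_f\big(g\,h(g)\,y_j\big)_{k_j}.$$

The right side is analytic in $g$. By Lemma 2.5, the solutions are discrete on each line in the first coordinate direction. They form a null set by Fubini's theorem. Countably many charts suffice, so $\nu\{g:g^{-1}x\in\mathcal N_{\alpha j}(0)\}=0$.

It follows that the functions $x\mapsto\nu\{g:g^{-1}x\in\mathcal N_{\alpha j}(\zeta)\}$ decrease pointwise to zero as $\zeta\downarrow0$. They are upper semicontinuous by Fatou's lemma. They vanish outside the compact set $\mathcal S_{R_\alpha}$, where $R_\alpha>0$ bounds the last coordinate on $\overline{O_\alpha}$. Dini's theorem gives uniform convergence. ∎

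Choose $\zeta_{\alpha j}>0$ such that

$$\nu\{g:g^{-1}x\in\mathcal N_{\alpha j}(2\zeta_{\alpha j})\}\le2^{-\alpha-j-2}\qquad\text{for all }x\in\mathcal S.\tag{5}$$

Next choose a smooth probability density $\eta_{\alpha j}$ that is positive exactly on an open ball about $y_j$. By the Lipschitz bound, the ball can be so small that

$$|v_f(hy)-v_f(hy_j)|\le\zeta_{\alpha j}\qquad\text{if }\eta_{\alpha j}(y)>0,\ h\in H,\ \|f\|^2\le R_\alpha.\tag{6}$$

### 4.2 The second layer

Let $Q_0$ be a smooth function equal to $0$ on $(-\infty,-1]$, equal to $1$ on $[1,\infty)$, and strictly between these values elsewhere. Put $Q_1=Q_0(1-Q_0)$. For $r=0,1$ define scalar messages on $G\times W\times W$ by

$$\omega^r_{\alpha j}(y,a,b)=\chi_\alpha(a)\;Q_r\!\left(\frac{b_{k_j}+\phi(\beta_{i_\alpha}(a))-t_j}{\zeta_{\alpha j}}\right)\int_{\mathcal F_\alpha(a)}\eta_{\alpha j}(h^{-1}y)\,dh .$$

Here $\chi_\alpha\ge0$ is smooth, invariant and positive exactly on $O_\alpha$, and the message is zero for $a\notin O_\alpha$. The number $b_{k_j}$ is a coordinate of the order-zero part of $b$.

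These messages are smooth, compactly supported in $(y,a)$, and have bounded derivatives of every order. They are unchanged when $(y,a)$ is replaced by $(hy,ha)$. Choose $\varepsilon_{\alpha j}>0$ such that $\varepsilon_{\alpha,j+1}\le\varepsilon_{\alpha j}/3$ and, for $r=0,1$,

$$\varepsilon_{\alpha j}\Big(\|\omega^r_{\alpha j}\|_{C^{\alpha+j}}+\int_G\sup_{a,b}|\omega^r_{\alpha j}|\,dy\Big)\le2^{-\alpha-j}.$$

Put $W'=W\oplus\mathbb R^{2m}$, with trivial action on the new channels. The message

$$\omega_2(y,a,b)=\Big(\nu(y)\,a,\ \Big(\sum_{\alpha\text{ of colour }c}\ \sum_j\varepsilon_{\alpha j}\,\omega^r_{\alpha j}(y,a,b)\Big)_{c,r}\Big)\in W'$$

is smooth. Let $\Phi_2$ be its layer, and define

$$U(x)=\int_G\omega_2\big(y,z(x),z(y^{-1}x)\big)\,dy=\big(z(x),(u_{c,r}(x))_{c,r}\big).$$

The map $U:\mathcal S\to W'$ is continuous by dominated convergence. The substitution $y\mapsto hy$ shows that it is $H$-equivariant. Therefore

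$$[\Phi_2\Phi_1f](g)=U(g^{-1}x_f)\tag{7}$$

is a Mackey function. By Lemma 2.2, we may make the message of $\Phi_2$ steerable without changing (7).

The channels with $r=0$ store digits, and those with $r=1$ report inconclusive tests. Let $c(z)$ be the colour of $\alpha(z)$, and put

$$\Sigma=\{(z,u)\in W':z\notin W^\circ\ \text{ or }\ u_{c(z),1}=0\},\qquad E=\mathcal R\cap U^{-1}(\Sigma).$$

Both sets are Borel and $H$-invariant.

**Proposition 4.2.** *The map $U$ is injective on $E$, and every state $x$ satisfies*

$$\nu\{g:g^{-1}x\in E\}\ge\tfrac34 .$$

*Proof.* Let $x=(f,s)$ be regular with $z=z(x)\in W^\circ$, and write $\alpha=\alpha(z)$ and $c=c(z)$. If $h_1,h_2\in\mathcal F_\alpha(z)$, then $h_1h_2^{-1}$ lies in $H_{r_\alpha(z)}=H_z$, so it fixes $v_f$. Hence $\ell_{\alpha j}(x;h,y)$ is the same for all frames $h$. No other set of colour $c$ contains $z$. For any one frame $h$ we obtain

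$$u_{c,r}(x)=\chi_\alpha(z)\sum_j\varepsilon_{\alpha j}\int_G\eta_{\alpha j}(y)\,Q_r\big(\ell_{\alpha j}(x;h,y)/\zeta_{\alpha j}\big)\,dy .\tag{8}$$

Thus $u_{c,1}(x)=0$ if and only if

$$|\ell_{\alpha j}(x;h,y)|\ge\zeta_{\alpha j}\qquad\text{for all }j\text{ and all }y\text{ with }\eta_{\alpha j}(y)>0.\tag{9}$$

By (6), condition (9) holds if $x$ lies in none of the sets $\mathcal N_{\alpha j}(2\zeta_{\alpha j})$. Regular states with $z(x)\notin W^\circ$ belong to $E$ by definition. Lemma 3.5 and the sum of (5) over $\alpha,j\ge1$ now give the measure bound.

For injectivity, let $x=(f,s)$ and $x'=(f',s')$ lie in $E$ and satisfy $U(x)=U(x')$. They have the same $z$, so $s=s'$. If $z\notin W^\circ$, then $v_f$ and $v_{f'}$ are uniform, and they are equal by Proposition 3.3.

If $z\in W^\circ$, use the same $\alpha$ and $h$ for both states. By (9), $\ell_{\alpha j}$ has constant sign on the connected ball $\{\eta_{\alpha j}>0\}$. So (8) becomes

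$$u_{c,0}(x)=\chi_\alpha(z)\sum_j\varepsilon_{\alpha j}\,\mathbf 1\big[\ell_{\alpha j}(x;h,y_j)>0\big],$$

and likewise for $x'$. Since $\chi_\alpha(z)>0$ and $\sum_{i>j}\varepsilon_{\alpha i}<\varepsilon_{\alpha j}$, all the indicators agree for $x$ and $x'$.

The thresholds run through $\mathbb Q$, and the term containing $\phi$ is the same for both states. Hence $v_f(hy)=v_{f'}(hy)$ for a dense set of $y$, and again $v_f=v_{f'}$. In both cases, injectivity of $e^\Delta$ gives $f=f'$. ∎

### 4.3 Exact universality

The layers $\Phi_1,\Phi_2$ were constructed from $(G,H,\rho)$ alone.

**Theorem 4.3 (Exact universality at depth three).** *Let $G$ be a unimodular Lie group, $H$ a compact subgroup with $G/H$ connected, and $\rho$ a finite-dimensional representation of $H$. There are layers $\Phi_1,\Phi_2$, with smooth steerable messages and finite-dimensional output representations $W,W'$ of $H$, that have the following property.*

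*Let $\sigma$ be a representation of a compact subgroup $H'$, let $\mathcal D\subset L^2_\rho$ be a $G$-invariant set, and let $\lambda:\mathcal D\to\operatorname{Ind}_{H'}^G\sigma$ be any equivariant map.*

*(i) There is a steerable message $\omega:G\times W'\to V_\sigma$ such that*

$$\lambda[f](g)=\int_G\omega\big(y,[\Phi_2\Phi_1f](gy)\big)\,dy\tag{10}$$

*for all $f\in\mathcal D$ and all $g\in G$.*

*(ii) Let $K\subset\mathcal D$ be compact in $L^2_\rho$, and suppose $\lambda$ maps $K$ continuously into $C_0(G,V_\sigma)$ with the supremum norm. Then there is a continuous, compactly supported, steerable $\omega$ for which (10) holds for all $f\in GK$ and all $g\in G$.*

*Proof of (i).* Set $F(x_f)=\lambda[f](e)$ for $f\in\mathcal D$, and $F=0$ on all other states. Then

$$\lambda[f](g)=F(g^{-1}x_f),\qquad F(h'x)=\sigma(h')F(x).$$

Let $\nu'(y)=\int_{H'}\nu(h'y)\,dh'$, which is left $H'$-invariant and right $H$-invariant. Put

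$$\mathcal Z(x)=\int_G\nu'(y)\,\mathbf 1_E(y^{-1}x)\,dy .$$

This function is $H'$-invariant. Proposition 4.2, applied to the states $h'x$, gives $\mathcal Z\ge3/4$. Since $U$ is injective on $E$, we may define

$$\omega\big(y,U(x')\big)=\nu'(y)\,\frac{F(yx')}{\mathcal Z(yx')}\quad(x'\in E),\qquad \omega(y,b)=0\quad(b\notin U(E)).$$

Replacing $(y,x')$ by $(h'yh,h^{-1}x')$ multiplies the value by $\sigma(h')$. Hence $\omega$ is steerable.

Fix a state $x$. For almost every $y$ the state $y^{-1}x$ is regular. For such $y$, we have $U(y^{-1}x)\in U(E)$ if and only if $y^{-1}x\in E$, because $U(E)\subset\Sigma$. Therefore

$$\omega\big(y,U(y^{-1}x)\big)=\nu'(y)\,\mathbf 1_E(y^{-1}x)\,\frac{F(x)}{\mathcal Z(x)}\qquad\text{for almost every }y.$$

This function of $y$ is integrable, with integral $F(x)$. Taking $x=g^{-1}x_f$ and using (7) proves (10).

*Proof of (ii).* Let $G^+=G$ if $G$ is compact. Otherwise let $G^+=G\cup\{\infty\}$ be the one-point compactification. Define $q:G^+\times K\to\mathcal S$ by

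$$q(g,f)=g^{-1}x_f,\qquad q(\infty,f)=(0,\|f\|^2).$$

The map $q$ is continuous, since $g^{-1}f\to0$ weakly as $g\to\infty$, uniformly on $K$. Its image $\mathcal K$ is compact and $G$-invariant.

The function $(g,f)\mapsto\lambda[f](g)$, extended by zero at $\infty$, is continuous. It is constant on the fibres of $q$. This follows from equivariance, together with the fact that $\lambda[0]$ is constant and hence zero when $G$ is non-compact and $0\in K$. Since $q$ is a quotient map onto $\mathcal K$, the function descends to a continuous $F:\mathcal K\to V_\sigma$.

Let $Y=\operatorname{supp}\nu$, and consider the bounded operator

$$L:C(Y\times U(\mathcal K))\to C(\mathcal K),\qquad [L\theta](x)=\int_Y\nu(y)\,\theta\big(y,U(y^{-1}x)\big)\,dy .$$

For a signed measure $\mu$ on $\mathcal K$, the measure $L^*\mu$ is the image of $\nu\otimes\mu$ under $\Pi(y,x)=(y,U(y^{-1}x))$.

By Proposition 4.2, $\Pi$ is injective on the Borel set $\mathcal E=\{(y,x):y^{-1}x\in E\}$, and this set carries at least three quarters of $\nu\otimes|\mu|$. By (F3), $\Pi$ preserves the total variation of the part of $\nu\otimes\mu$ on $\mathcal E$. Hence

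$$\|L^*\mu\|\ge\tfrac34\|\mu\|-\tfrac14\|\mu\|=\tfrac12\|\mu\|.$$

By (F4), $L$ is onto. Solve $L\theta=F$ coordinatewise, and extend $\theta$ to a continuous compactly supported map on $G\times W'$. By (7), the message $\nu\theta$ satisfies (10) on $GK$. Lemma 2.2 makes it steerable. ∎

**Remark 4.4.** With $\mathcal D=\mathcal I_\rho$, part (i) covers every operator in (1) when $X$ is connected, with no continuity or measurability assumption. Part (ii) covers every equivariant $\lambda:\mathcal I_\rho\to\mathcal I_\sigma$ that is continuous in the test function topology, on every compact subset of $\mathcal I_\rho$. Indeed, that topology agrees with the $L^2$ topology on such a subset.

### 4.4 Two layers are not enough

The two fixed layers cannot be replaced by one, whatever its feature type, even if the last message sees both endpoints.

**Theorem 4.5.** *Let $\dim X\ge1$ and $V_\rho\ne0$. Let $\Psi$ be a layer defined on $\mathcal I_\rho$, with a $C^1$ message $\psi$ and values in a finite-dimensional space $V$. There are an $L^2$-compact set $K\subset\mathcal I_\rho$ and an equivariant $\lambda$ with scalar outputs on $X$, satisfying the hypotheses of Theorem 4.3(ii), such that*

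$$\lambda|_K\ne(\Phi_\omega\circ\Psi)|_K$$

*for every bounded Borel message $\omega$ that vanishes for $y$ outside a compact set.*

*Proof.* Put $U_y(f)=([\Psi f](e),[\Psi f](y))$. We construct signed measures on inputs whose images under most $U_y$ nearly cancel.

Choose $f_*\in\mathcal I_\rho$ with $|f_*|=1$ over a non-empty open set $S_0\subset X\setminus\{eH\}$. Let $Y_n$ be increasing compact sets whose interiors cover $G$. Fix $n$ and a non-empty open $S\subset S_0$ of volume less than $1/(5n)$. Discard from $Y_n$ all $y$ with $yH\in S$.

Let $\xi\in C_c^\infty(S)$ with $0\le\xi<1$. The field $\xi f_*$ vanishes at $e$ and at every remaining $y$. Hence

$$U_y(\xi f_*)=U_y(0)+\int_S\Theta_y(p,\xi(p))\,dp,$$

where, with $\tilde\psi(g,w)=\psi(g,0,w)-\psi(g,0,0)$,

$$\Theta_y(gH,b)=\int_H\big(\tilde\psi(gh,bf_*(gh)),\ \tilde\psi(y^{-1}gh,bf_*(gh))\big)\,dh.$$

Let $N_y\subset V\oplus V$ be the span of all $\partial_b\Theta_y(p,b)$ with $(p,b)\in S\times(0,1)$. Since $\Theta_y(p,0)=0$, we have $U_y(\xi f_*)\in U_y(0)+N_y$.

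Take a dense sequence $(p_i,b_i)$ in $S\times(0,1)$ with distinct $p_i$ and distinct $b_i$. Each of the next three choices works for almost any given $y$ once its parameter is large or small enough. It therefore works for all remaining $y$ after we discard a further set of measure less than $1/(5n)$.

1. Choose $l>2\dim V$ so large that the vectors $\partial_b\Theta_y(p_i,b_i)$, $i\le l$, span $N_y$. Fix an admissible $\xi_0$ that equals $b_i$ near $p_i$ for each $i\le l$.
2. Choose smooth probability densities $\xi_i$, supported in those neighbourhoods, so concentrated at $p_i$ that the vectors $\int\partial_b\Theta_y(p,b_i)\xi_i(p)\,dp$ still span $N_y$. Put $f_t=(\xi_0+\sum_i t_i\xi_i)f_*$ for small $t\in\mathbb R^l$. Then $t\mapsto U_y(f_t)$ is a submersion into $U_y(0)+N_y$ at $t=0$.
3. Since $l>\dim N_y$, Fubini's theorem gives a non-zero $\vartheta\in\mathbb R^l$ outside the row space of this derivative for almost every $y$. Choose a closed ball $B$ about $0$ so small that $t\mapsto(U_y(f_t),\vartheta\cdot t)$ is a submersion on $B$.

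Shrink $B$ so that, for $t\in B$, the values of $|f_t|$ on $\operatorname{supp}\xi_i$ lie in pairwise disjoint closed intervals $I_i\subset(0,1)$. Let $\gamma_i$ be continuous, equal to the identity on $I_i$, and zero at $0$ and on the other intervals. Then $\int_X\gamma_i(|f_t|)=t_i+\text{const}$. So distinct $f_t$ lie in distinct $G$-orbits.

Let $dt$ be normalised Lebesgue measure on $B$. Regard $\mu_n=\cos(M\vartheta\cdot t)\,dt$ as a signed measure on $K_n=\{f_t:t\in B\}$. For each remaining $y$, the image of $dt$ under the submersion in step 3 has an integrable density $\varrho_y(w,r)$. By the Riemann–Lebesgue lemma and dominated convergence,

$$\|(U_y)_*\mu_n\|=\int\Big|\int\varrho_y(w,r)\cos(Mr)\,dr\Big|\,dw\longrightarrow0\qquad(M\to\infty).$$

The discarded set has measure less than $4/(5n)$, and $\|\mu_n\|\le1$. We may therefore fix $M$ such that

$$\int_{Y_n}\|(U_y)_*\mu_n\|\,dy\le\frac1n,\qquad\int_B\cos^2(M\vartheta\cdot t)\,dt\ge\frac14.\tag{11}$$

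Do this for $n=1,2,\dots$, each time taking $S$ so small that all norms in $K_n$ are below all norms in $K_{n-1}$. Then $K=\{0\}\cup\bigcup_nK_n$ is compact and meets each $G$-orbit at most once. Define a continuous function on $K$ by

$$F(0)=0,\qquad F(f_t)=n^{-1/2}\cos(M\vartheta\cdot t)\quad\text{on }K_n.$$

It extends to an $H$-invariant continuous function on the compact set $HK$, where the weak and norm topologies agree. By Tietze's theorem and averaging, it extends to a weakly continuous $H$-invariant function on a closed ball $\mathcal D$ about $0$. Put $\lambda[f](g)=F(g^{-1}f)$. This map is equivariant, and it is continuous from $K$ to $C_0(X)$ by the continuity of the map $q$ above.

Suppose $\lambda=\Phi_\omega\circ\Psi$ on $K$. Evaluating at $e$ gives $F(f)=\int\omega(y,U_y(f))\,dy$. For all large $n$ the message vanishes for $y\notin Y_n$, and (11) yields

$$\frac1{4\sqrt n}\le\int F\,d\mu_n\le\frac{\|\omega\|_\infty}{n}.$$

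This is a contradiction. ∎

## 5 Consequences for known architectures

### 5.1 Implicit steerable kernels

In the lifted form of Nyholm et al. (2025, Section 5.2), an implicit steerable convolution has a message $k(y,a,b)\,b$. The matrix-valued kernel satisfies

$$k\big(h'yh,\rho(h')a,\rho(h)^{-1}b\big)=\sigma(h')\,k(y,a,b)\,\rho(h).$$

They show that these layers are instances of their framework. Theorem 4.3 gives a converse.

**Corollary 5.1.** *Both parts of Theorem 4.3 hold with three implicit steerable convolutions, the first of which has a constant bias.*

*Proof.* The first message has the required form, with kernel $(\kappa(y),b^\top)$ after averaging. Use the bias to append a scalar channel equal to $1$, and let the second layer copy it. Let $e_0$ be the invariant basis vector of this channel. Each later steerable message $\omega$ is then realised by the kernel $k=\omega\,e_0^\top$, which satisfies the constraint because $e_0$ is invariant. ∎

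### 5.2 Approximation with fixed feature types

In practice a message is drawn from a parametrised family, such as multilayer perceptrons.

**Corollary 5.2.** *Let $\mathcal A\subset C(G\times W',V_\sigma)$ be dense for uniform convergence on compact sets. In the setting of Theorem 4.3(ii), for every $\varepsilon>0$ there is $\theta'\in\mathcal A$ such that the steerable message $\omega=\overline{\nu\theta'}$ satisfies*

$$\sup_{f\in GK}\big\|\lambda[f]-\Phi_\omega\Phi_2\Phi_1f\big\|_\infty\le\varepsilon.$$

*The first two layers and the hidden feature types are independent of $\lambda$, $K$ and $\varepsilon$.*

*Proof.* Take $\theta$ from the proof of Theorem 4.3(ii), and choose $\theta'$ within $\varepsilon$ of it on $Y\times U(\mathcal K)$. The layer with message $\nu\theta'$ has error at most $\varepsilon$. The average (3) fixes $\lambda[f]$ and does not increase the supremum norm. ∎

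## 6 Conclusions and future work

On a connected homogeneous space, three rounds of steerable message passing produce every equivariant operator exactly. Only the last message depends on the operator, and it is a function of finitely many variables.

The result has three limits. Unlike (1), it assumes that $X$ is connected, so it does not cover discrete spaces. The weights $\varepsilon_{\alpha j}$ decrease very quickly and we give no modulus of continuity for the last message, so the construction is not a numerically stable algorithm. The depth lower bound concerns a $C^1$ first layer chosen before the target, followed by a bounded message with compact receptive field.

The construction uses tensors of order up to $\dim G+2$ over the input type, and we have not tried to minimise this. It would be interesting to find the smallest possible hidden representation for a given $G/H$.
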